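# An exponential advantage of stochastic over deterministic black box optimization under unknown scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a smooth function of $n$ variables satisfy the Polyak–Łojasiewicz inequality with condition number bounded by a large absolute constant, and apply an unknown linear change of variables with distortion at most $\kappa$. It is proved that, in the worst case, every deterministic algorithm needs $\min(\kappa,e^n)^{\Omega(1)}$ evaluations to halve the gap to the global minimum, even with exact values and gradients. A stochastic algorithm does this with $O(n^3\log^7(2n\kappa))$ exact function values and any fixed success probability, given bounds on the gap and on $\kappa$. For $\kappa=e^n$, the two costs are $e^{\Omega(n)}$ and $O(n^{10})$.

For smooth functions that are merely bounded below, the stochastic algorithm evaluates with high probability a point of gradient norm $\le\varepsilon$. Given bounds on the gap, the Lipschitz constant and the distortion, its cost is $O(n\varepsilon^{-2})$ to leading order as $\varepsilon\to0$. This holds in any norm, and the norm need not be known.

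**Keywords:** Derivative-free optimization, complexity bounds, randomization, scaling, global optimization.

**MSC Classification:** primary 90C56; secondary 90C60.

## 1 Introduction

We study the minimization of a smooth function $f:\mathbb R^n\to\mathbb R$ from exact function values, known as black box optimization (BBO).

Kimiaei & Neumaier [9] design their solver *VSBBO* around two ideas. The first is that stochastic methods have a better worst case complexity than deterministic ones. The second is that the scaling of a black box function must be estimated during the search. Their analysis treats the scaling as fixed, and their evidence for the first idea is a factor $n$ between bounds for direct search methods; cf. Gratton et al. [6].

For a known Euclidean scaling, this factor disappears when all algorithms are admitted. Deterministic finite differences need $O(n\varepsilon^{-2})$ values, and Xia & Yuan [20] show that stochastic methods cannot do better in sufficiently high dimension.

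This paper shows that the two ideas are linked. When the scaling is unknown, stochastic methods are superior by an exponential factor.

### 1.1 Complexity

Write $g=\nabla f$ and $\widehat f=\inf f$, and let $x^0$ be the starting point. The Euclidean norm is $|\cdot|$. An arbitrary norm is written $\|\cdot\|$, and its dual $\|\cdot\|_*$. We use the following assumptions.

(A1) $\|g(x)-g(y)\|_*\le L\|x-y\|$ for all $x,y$, in a norm that satisfies
$$\kappa^{-1}|p|^2\le L\|p\|^2\le\kappa|p|^2\quad\text{for all }p.$$

(A2) $f(x^0)-\widehat f\le D$.

(A3) $\|g(x)\|_*^2\ge2\sigma(f(x)-\widehat f)$ for all $x$, where $\sigma>0$ and $L/\sigma\le K$.

Algorithms know the bounds $\kappa,D,K$, but **not the norm**. We call $\kappa$ the distortion. Condition (A3) is the gradient dominance of Polyak [16]. It makes every stationary point a global minimizer. For an ellipsoidal norm, (A1) and (A3) say that $f$ has condition number at most $K$ in suitable linear coordinates.

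**1.1 Theorem.** *There are absolute constants $K_0,c>0$ such that the following holds for all $n\ge1$, $\kappa\ge1$ and $K\ge K_0$.*

*(i) For every deterministic algorithm using exact values and gradients, there is a function satisfying (A1)–(A3) in an ellipsoidal norm, with $D=1$ and $\widehat f=0$, such that the first*
$$\lfloor c\min(\kappa,e^n)^c\rfloor$$
*evaluation points all have $f(x)>\frac12f(x^0)$.*

*(ii) For $m\ge1$ and $0<\eta<1$, there is a stochastic algorithm using only function values with the following property. If (A1)–(A3) hold in some norm, it returns with probability $\ge1-\eta$ a point with $f(x)-\widehat f\le2^{-m}D$ after*
$$O\big(m(nK+n^2K^{4/5}J^4+n^3J^7)\big),\qquad J=\log(2mnK\kappa/\eta),$$
*evaluations.*

The output of an algorithm counts as an evaluation point. The goal in Theorem 1.1 involves only function values, so it does not depend on the hidden norm. Table 1 compares the bounds. Its first row follows because the Euclidean condition number is at most $K\kappa^2$.

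| algorithm | complexity | for $\kappa=e^n$ |
|---|---|---|
| finite difference gradient descent | $O(n\kappa^2)$ | $e^{O(n)}$ |
| any deterministic algorithm (present paper) | $\min(\kappa,e^n)^{\Omega(1)}$ | $e^{\Omega(n)}$ |
| stochastic (present paper) | $O(n^3\log^7(2n\kappa))$ | $O(n^{10})$ |

Table 1: Evaluations needed to halve the gap, for $K=K_0$, known $\widehat f$ and fixed $\eta$.

Part (ii) follows from a bound that does not need (A3).

**1.2 Theorem.** *Assume (A1) and (A2), and let $T=LD/\varepsilon^2\ge1$ and $0<\eta<1$ be given. With probability $\ge1-\eta$, Algorithm 4.2 evaluates a point $y$ with $\|g(y)\|_*\le\varepsilon$ and $f(y)\le f(x^0)+\varepsilon^2/(nL)$ within*
$$O(nT+n^2T^{4/5}J^4+n^3J^7),\qquad J=\log(2nT\kappa/\eta),$$
*function evaluations.*

Thus the leading term $O(nT)$, familiar for a known Euclidean norm, is attained in whichever norm suits $f$ best. As in [9], the algorithm does not identify the point with small gradient.

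These are worst case results in exact arithmetic, and their constants are large. The norms used in Theorem 1.1(i) have one stiff direction, which is not a coordinate direction. So the lower bound does not cover the diagonal scalings of [9]. No optimality is claimed for the lower order terms of the upper bounds.

### 1.2 Earlier work and methods

The separations known to me for smooth problems with exact oracles are polynomial. They concern gradient-only algorithms in one dimension (Chewi, Bubeck & Salim [3]), fixed dimension [21], and a small curvature trace (Peng, Tang & Jia [15]). Kornowski [10] proves an exponential separation for Goldstein stationarity of nonsmooth functions. Theorem 1.1 gives one for the global minimization of smooth functions.

For convex problems, adaptation to unknown curvature is analyzed by Stich, Müller & Gärtner [17], Kunstner et al. [12], and Omiya, Poirion & Takeda [14].

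The lower bound uses a resisting oracle in the sense of Nemirovski & Yudin [13]. Hiding a narrow descending channel at the tip of a cone is an idea of Kornowski & Shamir [11]. Section 2 joins exponentially many channels while keeping the slopes bounded. Section 3 then chooses the norm after all queries have been made, and interpolates the answers. Smooth interpolation was used for lower bounds by Drori & Shamir [4].

The algorithm of Section 4 takes its gain threshold $\Delta$ from the fixed decrease search of [9]. Its matrix update is of the kind used in covariance matrix adaptation [7] and natural evolution strategies [19]. The analysis in Section 5 depends on a particular clipping of the function values and on a random sampling radius.

## 2 A resisting oracle

In Sections 2 and 3, let $n\ge6$ and $N=\lfloor e^{n/10}\rfloor$. A quantity is called *moderate* if it is bounded by $e^{Cn}$ with an absolute constant $C$. We may assume that the first query is $x_1=x^0=0$. Put
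$$G=10^4,\qquad\Gamma=G+1,\qquad\gamma=1/(400\Gamma).$$

**2.1 Proposition.** *For every deterministic algorithm using values and gradients, there is a function $\Phi$ with the following properties.*

*(i) For all $x$, we have $|x|+9\le\Gamma\sqrt{2\Phi(x)}\le|x|+11$ and $|\nabla\Phi(x)|^2\le2\Phi(x)$.*

*(ii) The Euclidean Lipschitz constant of $\nabla\Phi$ is moderate.*

*(iii) The first $N$ queries of the algorithm on $\Phi$ satisfy $|\nabla\Phi(x_i)|^2\ge2\gamma^2\Phi(x_i)$.*

By (i), $\Phi>\frac12\Phi(0)$ everywhere. By (iii), the answers nevertheless look like those of a gradient dominated function with minimum zero. The proof occupies the rest of this section.

### 2.1 A chain of channels

Let $e_n$ be the last coordinate vector. Let $u_1,\dots,u_N$ be unit vectors, each at angle $\frac12$ from $e_n$. Let $2^{\nu(k)}$ be the largest power of two dividing $k$, and put
$$R_k=50^{\nu(k)+1},\qquad p_k=\sum_{j=1}^kR_ju_j,\qquad d_k=\sum_{j=1}^k(R_j+1).$$
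Let $S_k$ be the convex hull of $p_{k-1}$ and the ball with center $p_k$ and radius $R_k/10$. For $k=0$, put $R_0=\infty$, $p_0=0$, $d_0=0$ and $S_0=\mathbb R^n$. Define
$$h_k(x)=-d_k+|x-p_k|+G\operatorname{dist}(x,S_k),\qquad h=\min_{0\le k\le N}h_k.$$
Each $h_k$ is convex and $\Gamma$-Lipschitz. We call $k$ *active* at $x$ if $h_k(x)\le h(x)+\frac12$.

A block of consecutive integers on which $\nu$ has maximum $\bar\nu$ contains at most $2^{\bar\nu-i}$ integers with $\nu=i$. Summing a geometric series gives
$$|p_k-p_l|\le d_k-d_l\le1.1\max_{l<j\le k}R_j\qquad(l<k).\tag{1}$$
In particular, $d_N$ is moderate.

**2.2 Proposition.** *(i) For all $k$ and $x$, we have $h(x)\le-d_k+45|x-p_k|$.*

*(ii) Let $k\ge1$ be active at $x$, and put $r=|x-p_{k-1}|$. Then $r\le1.12R_k$. If $r\ge\frac1{10}$, the angle between $x-p_{k-1}$ and $u_k$ is at most $0.12$.*

*Proof.* (i) Put $r=|x-p_k|$, and let $l\le k$ be maximal with $R_l\ge20r$. For $l<j\le k$ we have $R_j<20r$, and hence $R_j\le R_l/50$. By (1), $d_k-d_l\le\min(22r,R_l/40)$. Thus $|x-p_l|\le R_l/10$, so $x\in S_l$ and
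$$h_l(x)=-d_l+|x-p_l|\le-d_k+r+2(d_k-d_l)\le-d_k+45r.$$

(ii) We may assume $r\ge\frac1{10}$. We have $h_k(x)\ge-d_{k-1}-1-r+G\operatorname{dist}(x,S_k)$. Part (i) for $k-1$ gives $G\operatorname{dist}(x,S_k)\le46r+\frac32$, so $\operatorname{dist}(x,S_k)\le r/100$. Seen from $p_{k-1}$, the points of $S_k$ have distance at most $1.1R_k$ and angle at most $\arcsin0.1$ from $u_k$. Both claims follow. □

The next result shows that the channels create no stationary points where they meet.

**2.3 Proposition.** *If $|x-p_N|\ge1$, there is a point $q$ with $|q-x|\ge1/(2\Gamma)$ and*
$$h_l(q)\le h_l(x)-|q-x|/200\quad\text{for all }l\text{ active at }x.$$

*Proof.* Let $k$ be the largest active index.

CASE 1: *Only $k$ is active.* Take $q=p_k$, so that $h_k$ decreases by at least $|q-x|$. If $k=N$, then $|q-x|\ge1$. Otherwise $h_{k+1}(x)\ge h_k(x)\ge-d_k=h_{k+1}(q)+1$, so $|q-x|\ge1/\Gamma$.

In the remaining cases some $l<k$ is active. Then
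$$h_k(x)\ge h_l(x)-\tfrac12\ge-d_{k-1}-\tfrac12.\tag{2}$$
Put $r=|x-p_{k-1}|$.

CASE 2: $r<\frac1{10}$. For $l\le k-2$ we have $h_l\ge-d_{k-1}+51$. By Proposition 2.2(i), only $k-1$ and $k$ are active. Take $q=p_{k-1}$. Then $h_{k-1}$ decreases by at least $r$. By (2), $h_k$ decreases by at least $\frac12$, which also forces $r\ge1/(2\Gamma)$.

CASE 3: $r\ge\frac1{10}$. Take $q=p_{k-1}+ru_k/100$, so that $0.99r\le|q-x|\le1.01r$. Since $q\in S_k$, we have $h_k(q)=-d_{k-1}-1-r/100$. By (2), $h_k$ decreases by at least $r/100$.

All $u_j$ lie in the convex cone of vectors at angle at most $\frac12$ from $e_n$. By Proposition 2.2(ii), every vector of this cone makes an angle of at most $1.12$ with $x-p_{k-1}$. Note that $\cos1.12>0.4$.

Let $l<k$ be active. We claim that $q\in S_l$. For $l=0$ this is clear. For $l\ge1$, Proposition 2.2(ii) gives
$$1.12R_l\ge u_l^T(x-p_{l-1})\ge R_l+0.4\Big(r+\sum_{l<j<k}R_j\Big).$$
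Hence $r\le0.3R_l$, and each $R_j$ in the sum is at most $R_l/50$. By (1), $|q-p_l|\le R_l/10$, which proves the claim.

Since $p_{k-1}-p_l$ lies in the cone, $|x-p_l|\ge|p_{k-1}-p_l|+0.4r$. Therefore
$$h_l(x)-h_l(q)\ge|x-p_l|-|q-p_l|\ge0.39r.\qquad\square$$

### 2.2 Answering the queries

*Proof of Proposition 2.1.* Put $\delta=1/(1600\Gamma^2)$ and $H=2d_N+1$. Let $\bar h(x)$ be the average of $h$ over the ball of radius $\delta$ around $x$. Define
$$\Phi(x)=\frac1{2\Gamma^2}\Big(\frac{\bar h(Hx)}H+10\Big)^2.$$
Since $|x|-2d_N\le h(x)\le|x|$ and $|\nabla\bar h|\le\Gamma$, property (i) holds.

Comparing the volumes of overlapping balls shows that $\nabla\bar h$ has Lipschitz constant at most $2n\Gamma/\delta$. By Proposition 2.2(ii), $h(x)=|x|$ for $|x|\ge2d_N$. So the Hessian of $\bar h$ has norm at most $2/|x|$ for $|x|\ge2H$. These two bounds give (ii).

We choose the directions during the run. Write $X_i=Hx_i$. After the $k$th query, choose $u_k$ at angle greater than $\frac13$ from all nonzero vectors $X_i-p_{k-1}$ with $i\le k$.

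To see that this is possible, take $u_k=e_n\cos\frac12+w\sin\frac12$, with $w$ uniform on the unit sphere of $e_n^\perp$. A given vector within angle $\frac13$ of $u_k$ has a projection onto $e_n^\perp$ whose cosine with $w$ exceeds $\frac12$. By the spherical cap bound [2], this has probability at most $e^{-(n-1)/8}<1/N$.

Answer the $k$th query from the formula for $\Phi$, using $\min_{l\le k}h_l$ in place of $h$.

The angle condition gives $|X_i-p_k|\ge R_k\sin\frac13>1$ for all $k\ge i$. By Proposition 2.2(ii), no index $k>i$ is active at $X_i$. Only indices active at $X_i$ can attain the minimum within distance $2\delta$ of $X_i$. Hence all answers agree with the final function $\Phi$.

Finally, apply Proposition 2.3 at $x=X_i$. For almost every $x'$ within distance $\delta$ of $x$, we have $\nabla h(x')=\nabla h_l(x')$ with $l$ active at $x$. Convexity gives
$$\nabla h_l(x')^T(q-x)\le h_l(x'+q-x)-h_l(x')\le-\frac{|q-x|}{200}+2\Gamma\delta\le-\frac{|q-x|}{400}.$$
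Averaging yields $|\nabla\bar h(X_i)|\ge1/400$, which is (iii). □

## 3 Complexity of deterministic BBO

We now construct a well-conditioned function that gives the same answers as $\Phi$. We use the extension theorem of Wells [18]; see also Azagra, Le Gruyer & Mudarra [1, Theorem 3.4].

**3.1 Theorem (Wells).** *Let numbers $\phi(x)$ and vectors $v(x)$ be given on a subset of a Hilbert space. Suppose that all pairs of its points satisfy*
$$\phi(y)\le\phi(x)+\tfrac12\langle v(x)+v(y),y-x\rangle+\tfrac\ell4\|y-x\|^2-\tfrac1{4\ell}\|v(y)-v(x)\|^2.$$
*Then some function on the whole space has these values and gradients, and its gradient is $\ell$-Lipschitz.*

For an ellipsoidal norm, the hypothesis holds with $\ell=10$ if all ordered pairs satisfy
$$|\phi(y)-\phi(x)-v(x)^T(y-x)|\le2\|y-x\|^2,\qquad\|v(y)-v(x)\|_*\le2\|y-x\|.\tag{3}$$

### 3.1 Choosing the scaling after the queries

**3.2 Proposition.** *Let $\Phi$ and $x_1,\dots,x_N$ be as in Proposition 2.1. There are a unit vector $a$, a moderate $W\ge1$, and a function $f$ with minimum zero that has the same values and gradients as $\Phi$ at all $x_i$. In the norm*
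$$\|p\|^2=|Pp|^2+W^2(a^Tp)^2,\qquad P=I-aa^T,$$
*the gradient of $f$ has an absolute Lipschitz constant $L_0\ge1$, and $\|\nabla f\|_*^2\ge\gamma^2f/16$ everywhere.*

*Proof.* Discard repeated queries. Put $g_i=\nabla\Phi(x_i)$ and $\phi_i=\sqrt{2\Phi(x_i)}$.

STEP 1: *The stiff direction.* Put $\omega=1/(N^2\sqrt n)$. Choose a unit vector $a$ with
$$|a^T(x_i-x_j)|\ge\omega|x_i-x_j|,\qquad|Pg_i|\ge|g_i|/2\qquad\text{for all }i,j.\tag{4}$$
For uniformly random $a$, the failure probability is at most $\frac12N^2\omega\sqrt n+2Ne^{-3n/8}<1$, so such a vector exists.

Use the coordinates $\tau=a^Tx$ and $w=Px$. Put $\rho=\sqrt{1+\tau^2}$ and $\lambda=\operatorname{arsinh}\tau$, so that $\rho=\cosh\lambda$. A subscript $i$ denotes the value at $x_i$. Define
$$s_i=\frac{|Pg_i|}{\phi_i}\in[\gamma/2,1],\qquad b_i=\frac{Pg_i/s_i-s_iw_i}{\rho_i}.$$
At $w=w_i$, the quadratic $\frac12|s_iw+\rho_ib_i|^2$ has value $\Phi(x_i)$ and gradient $Pg_i$.

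STEP 2: *Interpolating the parameters.* By (4) with $x_1=0$, we have $|x_i|<\rho_i/\omega$. Hence
$$x_i/\rho_i,\qquad g_i/\rho_i,\qquad\phi_i/\rho_i\tag{5}$$
are moderate. Also $\phi_i/\rho_i\ge1/\Gamma$.

If $|\lambda_i-\lambda_j|\le1$, then (4) gives $|x_i-x_j|\le3\rho_i|\lambda_i-\lambda_j|/\omega$. Moreover, $\sqrt{2\Phi}$ is 1-Lipschitz and $\nabla\Phi$ has a moderate Lipschitz constant. So the quantities (5) are Lipschitz functions of $\lambda_i$ with moderate constants. For $|\lambda_i-\lambda_j|>1$ this follows from their size. Consequently $s_i$ and $b_i$ are moderate and have moderate Lipschitz constants as well.

Interpolate $s_i$ and $b_i$ piecewise linearly in $\lambda$, extend by constants, and mollify. For any $\zeta\in(0,1)$ with $1/\zeta$ moderate, this gives smooth functions $s(\lambda)\in[\gamma/2,1]$ and $b(\lambda)\in a^\perp$ with moderate derivatives up to order two, such that
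$$|s(\lambda_i)-s_i|\le\zeta,\qquad|b(\lambda_i)-b_i|\le\zeta,\qquad|b|\le\max_i|b_i|.$$

STEP 3: *A curved valley.* Fix a smooth nonincreasing $\chi$ with $\chi=1$ on $[0,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$. Put $R=\max(1/\omega,\,8\max_i|b_i|/\gamma)$, and define
$$\Theta=w+\chi\Big(\frac{|w|}{R\rho}\Big)\big((s-1)w+\rho b\big),\qquad F=\tfrac12|\Theta|^2.$$
With $\widehat w=w/|w|$,
$$D_w\Theta=\big(1-(1-s)\chi\big)I+(1-s)|\chi'|\frac{|w|}{R\rho}\,\widehat w\widehat w^T+\frac{\chi'}R\,b\widehat w^T.$$
The symmetric part of this matrix is at least $\frac\gamma4I$. Hence $\Theta$ has a zero in every hyperplane $\tau=\text{const}$, and
$$|P\nabla F|^2\ge\gamma^2F/8.\tag{6}$$

For $|w|\ge2R\rho$ we have $F=\frac12|w|^2$. Elsewhere $|\Theta|=O(R\rho)$, $D_w\Theta=O(1)$ and $D_w^2\Theta=O(1/(R\rho))$. So $D_w^2F$ is bounded by an absolute constant.

Furthermore, $F=\frac12|w|^2+\rho^2Q(\lambda,w/\rho)$. Here $Q$ has moderate derivatives up to order two, and it vanishes when its second argument has length at least $2R$. The derivatives with respect to $\tau$ satisfy
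$$\lambda'=1/\rho,\qquad|\lambda''|\le1/\rho^2,\qquad|\rho'|\le1,\qquad|\rho''|\le1/\rho.$$
By the chain rule, $|\partial_\tau F|/\rho$ and all second derivatives of $F$ are moderate. Once $W$ exceeds these bounds, $\nabla F$ has a Lipschitz constant $L_1$ in $\|\cdot\|$ that is absolute. In particular, $L_1$ does not depend on $\zeta$ or $W$.

STEP 4: *Exact interpolation.* Put $L_0=L_1+10$ and $r_i=\gamma\phi_i/(8L_0)$.

The cutoff equals 1 near each $x_i$. So at $x_i$, the quantities $|\Phi-F|/\phi_i^2$ and $|P\nabla(\Phi-F)|/\phi_i$ are at most $\zeta$ times a moderate factor independent of $\zeta$. Also $|\partial_\tau(\Phi-F)|/\phi_i$ is moderate, and this component is divided by $W$ in the dual norm. Choose first $1/\zeta$ and then $W$ sufficiently large, both moderate, to obtain
$$|(\Phi-F)(x_i)|\le r_i^2,\qquad\|\nabla(\Phi-F)(x_i)\|_*\le r_i.\tag{7}$$
We also require $W\omega$ to exceed both 1 and the Euclidean Lipschitz constant of $\nabla(\Phi-F)$.

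Prescribe the values and gradients of $\Phi-F$ at the points $x_i$. Prescribe zero values and gradients on
$$\mathcal O=\{x:\ \|x-x_i\|\ge r_i\text{ for all }i\}.$$
For two queries, (3) holds because $\|x_i-x_j\|\ge W\omega|x_i-x_j|$. For a query and a point of $\mathcal O$, it follows from (7). Let $f_1$ be the extension from Theorem 3.1, and put $f=F+f_1$. Then $f$ has the required values and gradients, and $\nabla f$ is $L_0$-Lipschitz.

On $\mathcal O$, we have $f=F\ge0$, and gradient dominance follows from (6). If $\|x-x_i\|<r_i$, then $\gamma\phi_i/2\le\|g_i\|_*\le\phi_i$ and the choice of $r_i$ give
$$\|\nabla f(x)\|_*\ge\gamma\phi_i/4,\qquad\phi_i^2/4\le f(x)\le\phi_i^2.$$
So gradient dominance holds there too. For large $\tau$, the zeros of $\Theta$ lie in $\mathcal O$. Hence $\min f=0$. □

### 3.2 The lower bound

*Proof of Theorem 1.1(i).* Take $f$ from Proposition 3.2. The algorithm is deterministic, so it makes the same first $N$ queries on $f$ as on $\Phi$. At these points,
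$$f(x_i)=\Phi(x_i)\ge(9/11)^2\,\Phi(0)>\tfrac12f(x^0).$$
Assumptions (A1)–(A3) hold with $D=1$, with $K_0=32L_0/\gamma^2$, and with distortion $L_0W^2\le e^{Cn}$ for an absolute $C$.

For general $n$ and $\kappa$, apply this in the first $n'=\min(n,\lfloor C^{-1}\log\kappa\rfloor)$ variables. Let $f$ be independent of the other variables, and extend the norm by their Euclidean norm. If $n'\ge6$, this defeats $\lfloor e^{n'/10}\rfloor-1$ queries besides $x^0$. For sufficiently small $c$, this is at least the stated number. If $n'<6$, the stated number is zero. □

Higher derivatives do not help either. Near each $x_i$, subtract from $f$ its first order Taylor remainder multiplied by $\chi(\|x-x_i\|/r)$, with $r$ sufficiently small. This changes $L$ and $\sigma$ by absolute factors and makes $f$ affine near every query. The oracle may therefore report all higher derivatives as zero.

## 4 A stochastic algorithm that learns the scaling

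The notation of Sections 2 and 3 is no longer used. Rescaling the norm, we assume $L=1$ in the analysis. Then (A1) implies
$$\|g(x)\|_*^2\le2(f(x)-\widehat f).\tag{8}$$

### 4.1 Probing with a Gaussian sample

For $\Lambda>0$, define $\gamma(a)=\min(\max(-a,0),\Lambda)$ and
$$\psi(a)=\begin{cases}\min(a,1)&\text{if }a\ge0,\\ a-a^3/(3\Lambda^2)&\text{if }-\Lambda\le a\le0,\\ -2\Lambda/3&\text{if }a\le-\Lambda.\end{cases}$$
The function $\psi$ will clip differences of function values. It adds positive curvature only where a sample improves $f$, so this error can be charged to the gain.

Call a positive definite matrix $B$ *safe* if $v^TBv\le400\|v\|^2$ for all $v$.

**4.1 Proposition.** *Assume (A1) with $L=1$. Let $f(x)-\widehat f\le M\Delta$, $t=\sqrt{\Delta/n}$ and $s>0$, and let $B$ be positive definite. For a standard Gaussian vector $z$, put*
$$y=x+t\sqrt s\,B^{-1/2}z,\qquad a=(f(y)-f(x))/\Delta.$$

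*(i) For $\|v\|\le1$,*
$$v^TB^{1/2}\,\mathbf E[\psi(a)(zz^T-I)]\,B^{1/2}v\le\frac sn\Big(1+\frac{4M}{\Lambda^2}\mathbf E\gamma(a)\Big).$$

*(ii) $\mathbf E[\psi(a)(|z|^2-n)]=2s\,\frac d{ds}\mathbf E\psi(a)$.*

*(iii) If $s=1$ and $B$ is safe, then*
$$\Pr\big(|a|<1\text{ and }\|g(y)\|_*>300\sqrt{n\Delta}\big)\le\tfrac1{10}.$$

*Proof.* (i) Regard $a$ as a function of $y$. Along any line with direction $v$, we have $a''\le1/\Delta$. Where $a\le0$, (8) gives $(a')^2\le2M/\Delta$. Moreover, $0\le\psi'\le1$ and $\psi''(a)\le2\gamma(a)/\Lambda^2$, the kink at $a=1$ being concave. Therefore
$$\partial_v^2\psi(a)\le\big(1+4M\gamma(a)/\Lambda^2\big)/\Delta$$
as distributions. Integrate against the density of $y$, integrate by parts twice, and multiply by $st^2$.

(ii) Differentiate the density of $y$ with respect to $s$.

(iii) By John's theorem [8], there is a positive definite $A$ with $p^TAp\le\|p\|^2\le n\,p^TAp$ for all $p$. Split $y=y'+q$ into independent Gaussian vectors, where $q$ is centered with covariance $t^2(A+B)^{-1}$. Then
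$$\mathbf E\|q\|^2\le nt^2\operatorname{tr}\big(A(A+B)^{-1}\big)\le n\Delta.$$
Put $r=\sqrt{n\Delta}$. The event $\|q\|>5r$ has probability at most $1/25$.

Condition on $y'$. If $\|g(y')\|_*\le295r$, then $\|g(y)\|_*\le300r$ whenever $\|q\|\le5r$. Otherwise there is a $v$ with $\|v\|=1$ and $g(y'+q)^Tv>290r$ throughout the ball $\|q\|\le5r$.

In the second case, consider a line with direction $v$. Its points in this ball with $|a|<1$ form a parameter interval of length at most $2\Delta/(290r)$. Conditional on the line, the parameter is Gaussian with variance $t^2/v^T(A+B)v\ge t^2/401$. Its density is therefore at most $8/t$. Since $tr=\Delta$, the total probability is at most $\frac1{25}+\frac{16}{290}<\frac1{10}$. □

### 4.2 The algorithm

Let $C_0$ be a sufficiently large absolute constant. Given $\Delta>0$ and $M,J\ge1$, put
$$N=\big\lceil C_0(M+n^{6/5}M^{4/5}J^4+n^3J^7)\big\rceil,$$
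$$\alpha=\frac JN,\qquad\theta=\frac{200nJ^2}N,\qquad\Lambda=\frac{8JM}{\sqrt N},\qquad Z=26nJ,\qquad t=\sqrt{\Delta/n}.$$

**4.2 Algorithm. Scale learning search (SLS)**

**Purpose:** Decrease $f$ while adapting the sampling covariance.

Start with $x_0=x^0$ and $B_0=e^{-J}I$. For $k=0,\dots,N-1$:

1. Draw independently standard Gaussian vectors $z_k,z_k'$ and a number $s_k$ with $\log s_k$ uniform on $[-5J,0]$.
2. Evaluate $f$ at $y_k=x_k+tB_k^{-1/2}z_k'$ and at $y_k'=x_k+t\sqrt{s_k}\,B_k^{-1/2}z_k$.
3. Put $G_k=\psi\big((f(y_k')-f(x_k))/\Delta\big)$. Put $Y_k=G_k(z_kz_k^T-I)$ if $|z_k|^2\le Z$, and $Y_k=0$ otherwise.
4. Put $B_{k+1}=B_k^{1/2}\big((1-\alpha)I+\theta Y_k\big)B_k^{1/2}+\alpha B_0$.
5. Let $x_{k+1}$ be the best of $x_k,y_k,y_k'$.

Return $x_N$.

## 5 Complexity analysis of SLS

### 5.1 The general (nonconvex) case

**5.1 Theorem.** *Assume (A1), $f(x^0)-\widehat f\le M\Delta$, $0<\eta<1$ and $e^J\ge4N\kappa/\eta$. With probability $\ge1-\eta$, at least $N/2$ indices $k$ satisfy*
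$$\|g(y_k)\|_*\le300\sqrt{nL\Delta},\qquad|f(y_k)-f(x_k)|<\Delta.$$

*Proof.* Let $L=1$, and let $\mathbf E_k$ denote expectation given the history before iteration $k$. Write $A\ll B$ if $A/B$ can be made smaller than any prescribed absolute constant by increasing $C_0$. With $V=N+3\Lambda M$, the definition of $N$ gives
$$M+J\ll N,\qquad\Lambda J\ll M,\qquad n^3J^7V\ll N^2,\qquad n^2J^4(\Lambda+1)\ll N.\tag{9}$$
For the last two relations, use $N^{5/2}\ge C_0^{5/2}n^3M^2J^{10}$ and $N^3\ge C_0^3n^4M^2J^{10}$.

Since $|G_k|\le\Lambda+1$, (9) shows that $U_k=\theta Y_k-\alpha I$ has spectral norm at most $\frac12$. Thus the algorithm is well defined, and $B_k\succeq\alpha B_0\succeq e^{-2J}I$. We also have
$$\Pr(|z_k|^2>Z)\le2^{n/2}e^{-Z/4}\le e^{-6J}.\tag{10}$$
Each of the following four steps excludes an event of probability at most $e^{-J}\le\eta/4$.

STEP 1: *The gains.* Put $\gamma_k=\min\big((f(x_k)-f(x_{k+1}))/\Delta,\Lambda\big)$. Then $\sum\gamma_k\le M$ and $G_k^2\le1+\Lambda\gamma_k$. Apply Proposition A.1 to $-\gamma_k$, with $\lambda=1/(2\Lambda)$ and $u=J$. This gives
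$$\sum\mathbf E_k\gamma_k\le2M+4\Lambda J\le3M,\qquad\sum\mathbf E_kG_k^2\le V.\tag{11}$$

STEP 2: *All matrices are safe.* Unrolling the update gives
$$B_m=B_0+\theta\sum_{k<m}(1-\alpha)^{m-1-k}B_k^{1/2}Y_kB_k^{1/2}.$$
Fix $m\le N$ and $v$ with $\|v\|\le1$. For $k<m$, put
$$X_k=\theta(1-\alpha)^{m-1-k}\,v^TB_k^{1/2}Y_kB_k^{1/2}v$$
if $B_k$ is safe, and $X_k=0$ otherwise. When (11) holds, Proposition 4.1(i) and $\mathbf Es_k\le1/(5J)$ give
$$\sum\mathbf E_kX_k\le\frac\theta{5Jn\alpha}+\frac{12\theta M^2}{n\Lambda^2}+400\sqrt2\,N\theta(\Lambda+1)e^{-3J}\le40+37.5+1.$$
The third term accounts for the truncation at $Z$, by (10) and the Cauchy–Schwarz inequality.

We have $|X_k|\le400\theta|G_k|\,|\xi^2-1|$, where $\xi$ is conditionally standard normal. Put $\lambda=4nJ$. By (9), $|\lambda X_k|\le1$ when $\xi^2\le8J$, and $|\lambda X_k|\le\xi^2/4$ otherwise. Use $e^x\le1+x+x^2$ in the first case and $e^x\le1+x+e^{|x|}$ in the second. Since $\mathbf E[e^{\xi^2/4};\,\xi^2>8J]\le2e^{-2J}$, we get
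$$\mathbf E_ke^{\lambda X_k}-1\le\lambda\mathbf E_kX_k+\lambda^2(3200\theta J)^2\,\mathbf E_kG_k^2+2e^{-2J}.$$
Apply Proposition A.1 with $u=\lambda$. Outside an event of probability $e^{-4nJ}$, (11) and (9) then imply $\sum X_k\le82$.

Take a union bound over $m$ and over a $\frac12$-net of the unit ball of $\|\cdot\|$ with at most $5^n$ points. The excluded probability is at most $5^nNe^{-4nJ}\le e^{-J}$.

Now use induction on $m$. We have $v^TB_0v\le\|v\|^2$. If all earlier matrices are safe, then $v^TB_mv\le83$ on the net. Since $\sqrt{v^TB_mv}$ is a norm, $v^TB_mv\le4\cdot83$ on the unit ball. So $B_m$ is safe.

STEP 3: *Few samples are much worse than the best point.* Each iteration increases $\log\det B_k$ by at least $\operatorname{tr}U_k-\|U_k\|_F^2$. By (9),
$$\sum\|U_k\|_F^2\le2\alpha^2nN+4\theta^2Z^2V\le nJ.$$
Since $B_N$ is safe, the total increase is at most $n\log(400\kappa e^J)\le3nJ$. With $\alpha nN=nJ$, we obtain $\theta\sum\operatorname{tr}Y_k\le5nJ$.

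Apply Proposition A.1 to $-\theta\operatorname{tr}Y_k$, with $\lambda=1$ and $u=J$. Then remove the truncation by (10). This gives
$$\theta\sum\mathbf E_k[G_k(|z_k|^2-n)]\le5nJ+\theta^2Z^2V+J+\theta N(\Lambda+1)\sqrt{2n}\,e^{-3J}\le8nJ.$$
Let $\mu_k(s)$ be the quantity $\mathbf E\psi(a)$ of Proposition 4.1 for $x=x_k$ and $B=B_k$. By part (ii) of that proposition,
$$\mathbf E_k[G_k(|z_k|^2-n)]=\frac2{5J}\big(\mu_k(1)-\mu_k(e^{-5J})\big).$$
At $s=e^{-5J}$, the step $p=y-x_k$ satisfies $\mathbf E_k\|p\|^2\le\kappa t^2s\operatorname{tr}B_k^{-1}\le\Delta e^{-2J}$. Using $\psi(a)\le\max(a,0)$ and (8), we find
$$\mu_k(e^{-5J})\le\sqrt{2M}\,e^{-J}+e^{-2J}/2\le0.01.$$
Combining these estimates,
$$\sum\mu_k(1)\le20nJ^2/\theta+0.01N=0.11N.\tag{12}$$

STEP 4: *Counting.* Put $a_k=(f(y_k)-f(x_k))/\Delta$. At most $M$ indices have $a_k\le-1$. Let $X_k$ now be the indicator that $a_k>-1$ and the conclusion fails at $k$.

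The indicator of $a\ge1$ is at most $\psi(a)+\gamma(a)$. Together with Proposition 4.1(iii), this gives
$$\mathbf E_kX_k\le\mu_k(1)+\mathbf E_k\gamma_k+0.1.$$
By (11) and (12), these terms sum to at most $0.21N+3M$. Proposition A.1 with $\lambda=\frac12$ and $u=J$ bounds the total number of failing indices by
$$M+\tfrac32(0.21N+3M)+2J\le N/2.\qquad\square$$

*Proof of Theorem 1.2.* Take $M=90000\,nT$ and $\Delta=D/M$, so that $300\sqrt{nL\Delta}=\varepsilon$. Since $N\le4C_0n^3MJ^7$, the condition on $J$ in Theorem 5.1 holds when $J$ is a sufficiently large absolute multiple of $\log(2nT\kappa/\eta)$. The algorithm uses $2N+1$ function values. □

### 5.2 The gradient dominated case

*Proof of Theorem 1.1(ii).* Put $M=90000\,nK$. For $j=0,\dots,m-1$, run *SLS* from the current best point with $\Delta=2^{-j}D/M$. Take $J$ to be a sufficiently large absolute multiple of $\log(2mnK\kappa/\eta)$.

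Suppose that the gap before run $j$ is at most $2^{-j}D$. By Theorem 5.1 and (A3), with probability $\ge1-\eta/m$ the run evaluates a point $y$ with
$$f(y)-\widehat f\le\frac{90000\,nL\Delta}{2\sigma}\le2^{-j-1}D.$$
The returned point is at least as good as $y$. Induction and a union bound complete the proof. □

## A Appendix: A martingale inequality

The following standard estimate is of the type proved by Freedman [5].

**A.1 Proposition.** *Let $X_k$ be a finite adapted sequence of bounded random variables, let $\mathbf E_k$ denote expectation given the history before $X_k$, and let $\lambda,u>0$. With probability $\ge1-e^{-u}$,*
$$\lambda\sum X_k\le\sum\big(\mathbf E_ke^{\lambda X_k}-1\big)+u.$$
*If always $\lambda X_k\le1$, this implies*
$$\sum(X_k-\mathbf E_kX_k)\le\lambda\sum\mathbf E_kX_k^2+u/\lambda.$$

*Proof.* The product $\prod_k\big(e^{\lambda X_k}/\mathbf E_ke^{\lambda X_k}\big)$ has expectation 1. Markov's inequality and $\log x\le x-1$ give the first claim. The second follows from $e^x\le1+x+x^2$ for $x\le1$. □
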